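\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ee}{\mathfrak{e}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title[Local statistics of perturbed twisted Toeplitz matrices]{A transition in the local eigenvalue statistics of randomly perturbed tridiagonal twisted Toeplitz matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{twisted Toeplitz matrices, structured perturbations, local eigenvalue statistics, Gaussian entire function, Poisson statistics}
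\subjclass[2020]{Primary 15B52; Secondary 15B05, 47B36, 60G55}

\begin{abstract}
Let $T_n(a)$ be a non-Hermitian tridiagonal twisted Toeplitz matrix with smooth coefficients and non-vanishing off-diagonals. Let $X_n$ be tridiagonal with i.i.d.\ centred entries having all moments, and let $\sigma_n$ lie between two negative powers of $n$. We study the eigenvalues of $T_n(a)+\sigma_nX_n$ at the scale $n^{-1/2}$, near almost every point of the planar region swept out by the frozen spectra. There is a transition at $\sigma_n\asymp n^{-1/4}$. Below it, the limit is a union of zero sets of independent Gaussian entire functions, whatever the law of the entries. At the transition, the limit is a translation invariant process given by spectra of Dirac operators with an imaginary linear potential and white noise. Above it, for complex Gaussian entries, the limit is Poisson. Randomising the sampling points instead of the entries also gives Gaussian zeros.
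\end{abstract}

\maketitle

\section{Introduction}

Let $b,c,d:[0,1]\to\C$ and $a(x,w)=c(x)w^{-1}+b(x)+d(x)w$. The \emph{twisted Toeplitz matrix} $T_n(a)$ is the $n\times n$ tridiagonal matrix with entries $b(k/n)$, $c(k/n)$, $d(k/n)$ in the positions $(k,k)$, $(k,k+1)$, $(k+1,k)$. If the coefficients are frozen at a point $x$, one gets Toeplitz matrices whose eigenvalues follow the arcsine law on the segment
\[ \Lambda_x=[\,b(x)-2s(x),\ b(x)+2s(x)\,],\qquad s^2=cd. \]
Let $\mu$ be the average of these arcsine laws over $x\in[0,1]$. It is carried by $\Xi(a)=\bigcup_x\Lambda_x$, which for complex coefficients typically has positive area.

In the Hermitian case the eigenvalues of $T_n(a)$ are distributed according to $\mu$, by the work of Kac, Murdock and Szeg\H{o} \cite{KMS}. In the non-normal cases solved by Blaschke and \v{S}tampach \cite{BS} and by Shapiro \cite{Sh}, they gather on a few curves instead. Small full random perturbations lead to the push-forward of Lebesgue measure by the symbol \cite{No}. Giandinoto and Shapiro \cite{GS} introduced the \emph{structured perturbation}
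\[ R_n=T_n(a)+\sigma_nX_n,\qquad \sigma_n\to0, \]
with $X_n$ random and tridiagonal, and identified $\mu$ as its limiting eigenvalue distribution. (Their argument controls the determinant only outside $\Xi(a)$. We work inside $\Xi(a)$ and do not use their theorem.)

The measure $\mu$ depends neither on the size of the noise nor on its law, so it says little about how the noise produces a planar cloud of eigenvalues. In this paper we describe the cloud at the scale of its individual points. It turns out to have three different structures, according to the size of $n^{1/4}\sigma_n$.

The closest earlier result is due to Nonnenmacher and Vogel \cite{NV}. For one-dimensional semiclassical operators perturbed by a random potential, they showed that the eigenvalues converge locally to the zeros of a product of Gaussian entire functions. Their coupling constant is at most $h^{\kappa}$ with $\kappa>3$, where $h$ corresponds to our $1/n$, and their random coefficients satisfy $\E\xi^2=0$. In that range the noise acts at first order and no transition occurs. For self-adjoint random Schr\"odinger operators, critical weak disorder limits were found by Kritchevski, Valk\'o and Vir\'ag \cite{KVV}, and Poisson statistics by Molchanov \cite{Mo} and Minami \cite{Mi}. Han \cite{Ha} recently proved Poisson and Ginibre statistics for non-Hermitian Gaussian block band matrices, where the transition is driven by the bandwidth.

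We make the following assumptions.
\begin{enumerate}[({A}1)]
\item $b,c,d\in C^\infty[0,1]$, the product $cd$ does not vanish, and $s$ is a smooth square root of it.
\item The entries on the three diagonals of $X_n$ are independent copies of a real or complex random variable $\xi$ with $\E\xi=0$, $\E|\xi|^2=1$ and all moments finite.
\item $n^{-K}\le\sigma_n\le n^{-1/K}$ for some $K\geq 1$ and all large $n$.
\end{enumerate}

Suppose that $z_0$ is not an endpoint of any $\Lambda_x$. Then the equation
\[ z=b(x)+2s(x)\cosh\theta(x,z) \]
has a solution $\theta$ which is smooth in $x\in[0,1]$ and holomorphic in $z$ near $z_0$. Moreover $z\in\Lambda_x$ exactly when $\re\theta(x,z)=0$. We call $z_0\in\Xi(a)$ \emph{regular} if it is not an endpoint or the midpoint of any $\Lambda_x$, does not lie on $\Lambda_0\cup\Lambda_1$, and all zeros $y_1<\dots<y_m$ of $\re\theta(\cdot,z_0)$ are simple. When working at $y_j$ we choose the sign of $\theta$ so that
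\[ \nu_j:=\re\partial_x\theta(y_j,z_0)>0,\quad\text{and put}\quad i\phi_j=\theta(y_j,z_0),\quad \kappa_j=-\nu_j^{-1/2}\,\partial_z\theta(y_j,z_0). \]
The Jacobian of $(x,\phi)\mapsto b(x)+2s(x)\cos\phi$ has modulus $|\re\partial_x\theta|/|\partial_z\theta|^2$. By Sard's theorem, the points of $\Xi(a)$ which are not regular form a set of zero area. At a regular point $\mu$ has density
\[ \rho(z_0)=\frac1\pi\sum_{j=1}^m|\kappa_j|^2. \]
We study the point process $\Pi_n=\sum_{\lambda\in\mathrm{sp}(R_n)}\delta_{\sqrt n(\lambda-z_0)}$. Points are counted with multiplicity, and point processes carry the vague topology.

Two objects appear in the limits. The first is the \emph{Gaussian entire function} $\mathsf g(\zeta)=\sum_{k\ge0}\mathsf a_k\zeta^k/\sqrt{k!}$, where the $\mathsf a_k$ are independent standard complex Gaussians. Its zeros form a stationary process of intensity $1/\pi$, see \cite{HKPV}.

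For the second, let $\alpha,\beta,\gamma$ be copies of $\xi$ and let $U$ be uniform on $[0,2\pi]$, all independent. Put $\omega=(c(y_j)\alpha+d(y_j)\gamma)/s(y_j)$. Let $W_j$ be a two-sided Brownian motion in the real vector space of complex $2\times2$ matrices, such that $W_j(1)$ has the same covariance as
\begin{equation}\label{eq:E}
\mathsf E_j=\nu_j^{1/4}\kappa_j
\begin{pmatrix}\beta+e^{-i\phi_j}\omega& e^{iU}(e^{-i\phi_j}\beta+\omega)\\ -e^{-iU}(e^{i\phi_j}\beta+\omega)&-\beta-e^{i\phi_j}\omega\end{pmatrix}.
\end{equation}
Its law depends on $\xi$ only through $\E\xi^2$. Put $J=\operatorname{diag}(1,-1)$, and let $\Psi_j(t,t';\zeta)$, $t\ge t'$, solve the It\^o equation
\begin{equation}\label{eq:sde}
d\Psi_j=\bigl((t-\zeta)J\,dt+\tau\,dW_j\bigr)\Psi_j,\qquad\Psi_j(t',t';\zeta)=\Id .
\end{equation}
The entry $\Psi_j(T_2,-T_1;\zeta)_{12}$ is an entire function of $\zeta$. Its zeros are the eigenvalues of the formal operator $-J\partial_t+t+\tau J\dot W_j$ on $[-T_1,T_2]$, with the first component vanishing at both ends. After multiplication by $i$, this is a Dirac operator with an imaginary linear potential.

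\begin{theorem}\label{thm:main}
Assume (A1)--(A3). Let $z_0$ be regular and let $n^{1/4}\sigma_n\to\tau\in[0,\infty]$.
\begin{enumerate}[(i)]
\item If $\tau=0$, then $\Pi_n$ converges in law to the zero process of $\prod_{j=1}^m\mathsf g_j(\kappa_jw)$, where the $\mathsf g_j$ are independent Gaussian entire functions.
\item If $0<\tau<\infty$, then the zero process of $\Psi_j(T_2,-T_1;\cdot)_{12}$ converges in probability, as $T_1,T_2\to\infty$, to a translation invariant point process $\mathcal Z_{j,\tau}$. The process $\Pi_n$ converges in law to the independent superposition of $\kappa_1^{-1}\mathcal Z_{1,\tau},\dots,\kappa_m^{-1}\mathcal Z_{m,\tau}$.
\item If $\tau=\infty$ and $\xi$ is standard complex Gaussian, then $\Pi_n$ converges in law to the Poisson process on $\C$ of intensity $\rho(z_0)$.
\end{enumerate}
\end{theorem}

The second model of \cite{GS} has no additive noise. Its matrix $\mathcal T_n(a)$ is obtained from $T_n(a)$ by replacing $k/n$ with the $k$-th order statistic $x_k$ of $n$ independent uniform points of $[0,1]$. It belongs to the first regime.

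\begin{theorem}\label{thm:sampling}
Assume (A1). Let $z_0$ be regular, and suppose that $b'(y_j)e^{i\phi_j}+2s'(y_j)\neq0$ for every $j$. Then the conclusion of Theorem \ref{thm:main}(i) holds for the eigenvalues of $\mathcal T_n(a)$.
\end{theorem}

At a regular point $b'(y_j)$ and $s'(y_j)$ do not both vanish. So the extra condition fails only on countably many smooth curves.

\begin{remark}
The limit law in Theorem \ref{thm:main} is continuous in $\tau\in[0,\infty)$, and in $\tau\in[0,\infty]$ for complex Gaussian $\xi$. To see this, take positive numbers $\tau_l\to\tau$ and apply the theorem with $\sigma_{n_l}=\tau_ln_l^{-1/4}$ along a sufficiently fast growing sequence $n_l$. In the Gaussian case the critical processes therefore form a continuous path from Gaussian zeros to Poisson. In particular the scale $n^{-1/4}$ in (i) and (iii) is sharp.

The exponent comes from comparing two lengths. The two solutions of the frozen recurrence exchange dominance within about $\sqrt n$ rows of the row $ny_j$, and the noise needs about $\sigma_n^{-2}$ rows to mix them.
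\end{remark}

\begin{example}
The first numerical example of \cite{GS} is $a(x,w)=iw^{-1}+1-2x+\frac i4w$. Here $\Xi(a)$ is the square $|\re z|,|\im z|\le1$. Every interior point off the real axis is regular, with $m=1$ and $\rho(z)=(2\pi)^{-1}(1-(\im z)^2)^{-1/2}$. For centred binomial noise and $\sigma_n=1/n$, the eigenvalues near such a point are asymptotically the zeros of a single Gaussian entire function.
\end{example}

Section \ref{sec:prel} contains the estimates on transfer matrices which are common to all regimes. In Section \ref{sec:proof} we prove Theorem \ref{thm:main}(i), (ii) and Theorem \ref{thm:sampling}, and in Section \ref{sec:poisson} we prove Theorem \ref{thm:main}(iii). Section \ref{sec:band} states a conjecture for banded matrices.

\section{Preliminary results}\label{sec:prel}

Throughout, $z_0$ is regular, $n$ is large and $\sigma=\sigma_n$. We write $b_k=b(k/n)$, and similarly for $c,d,s$. Constants $C$ do not depend on $n$ and may change from line to line. We often use Hurwitz's theorem in the following form: the zero process of a holomorphic function on a disc depends continuously on the function, at every function other than $0$.

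Let $\beta_k,\gamma_k,\alpha_k$ be the entries of $X_n$ at $(k,k)$, $(k,k+1)$, $(k+1,k)$, and let $\alpha_0,\gamma_0$ be two further independent copies of $\xi$. The transfer matrices
\[ A_k(z)=\frac1{s_{k-1}}\begin{pmatrix}z-b_k-\sigma\beta_k&-(c_{k-1}+\sigma\gamma_{k-1})(d_{k-1}+\sigma\alpha_{k-1})\\1&0\end{pmatrix} \]
are independent, and $A_k^0=\E A_k$ is the transfer matrix of $T_n(a)$. For an interval of integers $I=(l,k]$ put $A_I=A_k\cdots A_{l+1}$, and use the same notation for other products. By the three-term recurrence,
\[ D_I(z)=e_1^TA_I(z)e_1 \]
is a non-zero constant multiple of $\det(z-R_I)$, where $R_I$ is the principal submatrix of $R_n$ indexed by $I$.

We begin with the standard WKB diagonalisation, carried to high order.

\begin{lemma}\label{lem:normal}
On a fixed disc $\mathcal U$ about $z_0$ there are deterministic holomorphic functions
\[ m_k^\pm=s_ke^{\pm\theta(k/n,z)}+O(1/n),\quad \vartheta_k=\theta(k/n,z)+O(1/n),\quad\chi_k=1+O(1/n) \]
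such that, with $S_k=\left(\begin{smallmatrix}m_k^+&m_k^-\\1&1\end{smallmatrix}\right)$,
\[ B_k:=\chi_kS_k^{-1}A_kS_{k-1}=e^{\vartheta_kJ}(\Id+\sigma E_k). \]
The $E_k$ are independent and holomorphic, $\E E_k=O(\sigma/n)$, and all moments of $\sup_{\mathcal U}\|E_k\|$ are bounded. With $\theta=\theta(k/n,z)$ and $\omega_k=(c_{k-1}\alpha_{k-1}+d_{k-1}\gamma_{k-1})/s_{k-1}$, we have in every $L^q$, $q<\infty$,
\begin{equation}\label{eq:Ek}
E_k=-\partial_z\theta\binom{e^{-\theta}}{-e^{\theta}}\bigl(e^{\theta}\beta_k+\omega_k,\ e^{-\theta}\beta_k+\omega_k\bigr)+O(\sigma+1/n).
\end{equation}
\end{lemma}

\begin{proof}
Extend $b,c,d$ smoothly past $1$, and fix an integer $M\ge2K$. We look for $m^\pm=se^{\pm\theta}+\sum_{l=1}^Mn^{-l}m^{\pm,l}$ such that
\begin{equation}\label{eq:ricc}
m^\pm(x+1/n)=z-b(x+1/n)-\frac{s(x)^2}{m^\pm(x)}+O(n^{-M-1}).
\end{equation}
At order zero this is the definition of $\theta$. At order $l$ it expresses $(1-e^{\mp2\theta})m^{\pm,l}$ through earlier terms. The factor $1-e^{\mp2\theta}$ does not vanish, because $z$ is not an endpoint of any $\Lambda_x$. So $m^\pm$ exist.

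Put $m_k^\pm=m^\pm(k/n)$. By \eqref{eq:ricc},
\[ S_k^{-1}A_k^0S_{k-1}=s_{k-1}^{-1}\operatorname{diag}(m_{k-1}^+,m_{k-1}^-)+O(\sigma^2/n). \]
We define $\chi_k$ and $\vartheta_k$ by writing the main term as $\chi_k^{-1}e^{\vartheta_kJ}$. The remaining claims follow from
\[ A_k-A_k^0=-\frac{\sigma}{s_{k-1}}\,e_1\bigl(\beta_k,\ s_{k-1}\omega_k+\sigma\alpha_{k-1}\gamma_{k-1}\bigr),\qquad S_k^{-1}e_1=\frac{(1,-1)^T}{m_k^+-m_k^-}, \]
together with $\partial_z\theta=1/(2s\sinh\theta)$.
\end{proof}

Note that $\|A_I\|\asymp\|B_I\|$ for all $I$. Changing the sign of $\theta$ only interchanges the two coordinates.

Next we remove the fast rotation, as in \cite{KVV}. Given $z_*\in\mathcal U$ and an index $k_0$, define $\Phi_k$ by $\Phi_{k_0}=0$ and $\Phi_k-\Phi_{k-1}=\im\vartheta_k(z_*)$. Put
\[ \hat\vartheta_k=\vartheta_k-i\im\vartheta_k(z_*),\qquad\hat E_k=e^{-i\Phi_{k-1}J}E_ke^{i\Phi_{k-1}J}, \]
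so that $\hat B_k:=e^{-i\Phi_kJ}B_ke^{i\Phi_{k-1}J}=e^{\hat\vartheta_kJ}(\Id+\sigma\hat E_k)$.

\begin{lemma}\label{lem:sde}
\begin{enumerate}[(a)]
\item For $q\ge2$ and $z\in\mathcal U$,
\[ \E\|B_I(z)\|^q\le C_q\exp\Bigl(C_q\sum_{k\in I}\bigl(\sigma^2+|\re\vartheta_k(z)|\bigr)\Bigr). \]
\item Suppose that $\delta\to0$, $n\delta\to\infty$, $k_0/n\to y_j$ and $z,z_*\to z_0$. Put $k(t)=k_0+\lfloor t/\delta\rfloor$. Then $\sqrt\delta\sum_{k(t')<k\le k(t)}\hat E_k(z)$ converges in law, as a process, to $\nu_j^{1/4}(W_j(t)-W_j(t'))$.

Suppose also that $\sigma/\sqrt\delta\to\varsigma<\infty$, and that $\hat\vartheta_{k(t)}(z)/\delta$ tends locally uniformly to a continuous function $\lambda(t)$. Then $\hat B_{(k(t'),k(t)]}(z)$ converges in law to the fundamental solution $\Psi(t,t')$ of
\[ d\Psi=\bigl(\lambda(t)J\,dt+\varsigma\nu_j^{1/4}dW_j\bigr)\Psi . \]
These limits hold jointly, with the same $W_j$, for finitely many sequences $z$.
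\item If $\varsigma>0$, $t'<t$ and $u,v\in\C^2\setminus\{0\}$, then $v^T\Psi(t,t')u\ne0$ almost surely.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For a fixed vector $x$ and a random vector $Y$ in a Hilbert space, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\E\|x+Y\|^q\le\|x\|^q+C_q\bigl(\|x\|^{q-1}\|\E Y\|+\|x\|^{q-2}\E\|Y\|^2+\E\|Y\|^q\bigr).
\end{equation}
Hence $\E\|(\Id+\sigma E_k)x\|^q\le(1+C_q\sigma^2)\|x\|^q$, and we iterate.

(b) By \eqref{eq:Ek}, the real covariance of $\hat E_k$ is, up to $o(1)$, a fixed trigonometric polynomial of degree at most two in $2\Phi_{k-1}$. Its constant term is the covariance of $\nu_j^{1/4}\mathsf E_j$. The increments of $\Phi_k$ tend to $\phi_j$, and $e^{4i\phi_j}\ne1$ because $z_0$ is neither an endpoint nor the midpoint of $\Lambda_{y_j}$. So the other terms average to zero, and the first claim is Donsker's theorem for triangular arrays.

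The products solve a linear stochastic equation driven by $\sum_k(\hat B_k-\Id)$. This driver converges in law to $\int\lambda J\,dt+\varsigma\nu_j^{1/4}W_j$. On bounded time intervals its martingale part has bounded expected quadratic variation, and its drift has bounded variation. Under these conditions the solutions converge jointly with the drivers \cite[Theorem 5.4]{KP}.

(c) Let $\psi,\tilde\psi$ be independent copies of $\Psi(\cdot,t')u$, and let $Y=\det(\psi,\tilde\psi)$. The matrices $\Psi$ are invertible, so $\psi$ and $\tilde\psi$ never vanish. For $x\in\C^2\setminus\{0\}$, averaging over $U$ in \eqref{eq:E} gives
\[ \E|\det(\mathsf E_jx,x)|^2\ge\nu_j^{1/2}|\kappa_j|^2(|x_1|^4+|x_2|^4)>0 . \]
Therefore $d\langle Y,\bar Y\rangle/dt>0$ whenever $Y=0$. On the other hand, the occupation times formula for $\re Y$ and $\im Y$ gives $\int1_{\{Y=0\}}d\langle Y,\bar Y\rangle=0$. Thus $Y$ vanishes only on a Lebesgue null set of times, and there is $t''\in(t',t)$ with $\prob(Y_{t''}=0)=0$. This means that the direction of $\psi_{t''}$ has no atoms. Now condition on $\Psi(t,t'')$.
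\end{proof}

Where one frozen solution dominates, $B_I$ is almost of rank one. A deterministic cone argument, like the one in \cite{GS}, proves this when the gap $\re\vartheta_k$ is much larger than $\sigma$. We need gaps down to order $\sigma^2$, uniformly in $z$. For this we run a martingale argument in a Hilbert space of holomorphic functions. Fix $\varepsilon_0\in(0,1/10)$ such that $\varepsilon_0|m_k^\pm|\le|m_k^\mp|/10$ on $\mathcal U$ for all $k$.

\begin{lemma}\label{lem:cone}
For every $q\ge2$ there is $C_q$ with the following property. Let $\D$ be the disc of radius $\varrho=o(1)$ about $z_0$, and let $\|\cdot\|_\D$ be the supremum norm on it. Suppose that
\[ g_k:=\re\vartheta_k(z_0)\ge g\ge C_q(\varrho+\sigma^2)\qquad(k\in I). \]
Then there is an event $\mathcal G_I$, determined by $(A_k)_{k\in I}$, with
\[ \prob(\mathcal G_I^c)\le C_q\sum_{k\in I}g_k(\sigma^2/g_k)^{q/2}+C_qn^{-q}, \]
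on which $(B_I)_{11}$ has no zero in $\D$ and
\begin{equation}\label{eq:rankone}
B_I=(B_I)_{11}\begin{pmatrix}1&r_I'\\r_I&r_Ir_I'+\ee_I\end{pmatrix},\qquad\|r_I\|_\D,\ \|r_I'\|_\D\le\varepsilon_0 .
\end{equation}
Moreover,
\[ \E\bigl[\|r_I\|_\D^q+\|r'_I\|_\D^q;\,\mathcal G_I\bigr]\le C_q(\sigma^2/g)^{q/2},\qquad\E\bigl[\|\ee_I\|_\D;\,\mathcal G_I\bigr]\le C_qe^{-\sum_Ig_k}. \]
On $\mathcal G_I\cap\{\|\ee_I\|_\D\le\varepsilon_0\}$ the matrix $R_I$ has no eigenvalue in $\D$. If the hypothesis holds for $-\re\vartheta_k(z_0)$, the same is true with the coordinates interchanged.
\end{lemma}

\begin{proof}
For $f=\sum_lf_l((z-z_0)/\varrho)^l$ put $\|f\|^2=\sum_l(1+l)^2|f_l|^2$. This is a Hilbert norm, with $\|f\tilde f\|\le C\|f\|\|\tilde f\|$ and $\|f\|_\D\le C\|f\|$. Also $\|f-f(z_0)\|\le C\varrho\sup_{\mathcal U}|f|$. So multiplication by $e^{-2\vartheta_k}$ has norm at most $e^{-2g_k}(1+C\varrho)\le e^{-3g_k/2}$.

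Replace $E_k$ by $0$ whenever $\sup_{\mathcal U}\|E_k\|>\sigma^{-1/2}$. By (A2) and (A3), this changes $B_I$ with probability $O(n^{-q})$, and afterwards $\E E_k=O(\sigma)$.

Let $r_k,\ee_k$ denote $r,\ee$ for the part of $I$ up to $k$, so that $\ee=\det B/B_{11}^2$. They start from $0$ and $1$. Writing $E=E_k$, we have
\begin{align*}
r_k&=e^{-2\vartheta_k}\frac{\sigma E_{21}+(1+\sigma E_{22})r_{k-1}}{1+\sigma E_{11}+\sigma E_{12}r_{k-1}}=:e^{-2\vartheta_k}(r_{k-1}+Y_k),\\
\ee_k&=e^{-2\vartheta_k}\frac{\ee_{k-1}\det(\Id+\sigma E)}{(1+\sigma E_{11}+\sigma E_{12}r_{k-1})^2}=:e^{-2\vartheta_k}\ee_{k-1}(1+Z_k).
\end{align*}
Stop at the first $k$ with $\|r_k\|>\varepsilon_0/C$. Up to that time the denominators are invertible by a Neumann series. Conditionally on the past, $Y_k$ and $Z_k$ then have mean $O(\sigma^2)$, and their norms are $O(\sigma)$ in $L^q$. By \eqref{eq:taylor} and Young's inequality, the conditional expectations satisfy
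\begin{align*}
\E_{k-1}\|r_k\|^q&\le e^{-3qg_k/2}\bigl(\|r_{k-1}\|^q+C\sigma^2\|r_{k-1}\|^{q-2}+C\sigma^q\bigr)\\
&\le e^{-g_k}\|r_{k-1}\|^q+Cg_k(\sigma^2/g_k)^{q/2},\\
\E_{k-1}\|\ee_k\|^2&\le e^{-3g_k}(1+C\sigma^2)\|\ee_{k-1}\|^2\le e^{-2g_k}\|\ee_{k-1}\|^2 .
\end{align*}
Summing the first inequality up to the stopping time and using Markov's inequality bounds the probability of stopping. Iterating both inequalities gives the moment bounds, since $g_k\le C(1-e^{-g_k})$.

For $r_I'$ we apply this to $B_I^T$, whose factors $B_k^T=e^{\vartheta_kJ}(\Id+\sigma e^{-\vartheta_kJ}E_k^Te^{\vartheta_kJ})$ have the same form. Finally, if $k$ is the last point of $I$, then $D_I$ is a zero-free function times
\[ (m_k^++m_k^-r_I)(1-r_I')-m_k^-\ee_I . \]
This does not vanish when $|r_I|,|r_I'|,|\ee_I|\le\varepsilon_0$.
\end{proof}

Suppose that $I$ consists of $I_1$ followed by $I_2$, and that \eqref{eq:rankone} holds for both parts. Multiplying out gives
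\begin{equation}\label{eq:memory}
|r_I-r_{I_2}|\le|\ee_{I_2}|,\qquad|r'_I-r'_{I_1}|\le|\ee_{I_1}| .
\end{equation}

\section{Proof of Theorem \ref{thm:main}(i), (ii) and of Theorem \ref{thm:sampling}}\label{sec:proof}

We first show that the determinant splits into one independent factor for each $y_j$. Assume that $\tau_n=n^{1/4}\sigma_n\to\tau<\infty$. Fix $R>0$ and write $z=z_0+w/\sqrt n$ with $|w|<R$. Near $y_j$ we take $z_*=z_0$, $k_0=\lfloor ny_j\rfloor$, $\delta=\sqrt{\nu_j/n}$ and $\zeta=\kappa_jw$. Then
\begin{equation}\label{eq:drift}
\hat\vartheta_{k(t)}(z)=\delta(t-\zeta)+O\bigl((1+t^2)/n\bigr).
\end{equation}
By Lemma \ref{lem:sde}(a), (b) and Montel's theorem, $\hat B_{(k(t'),k(t)]}$ converges in law to $\Psi_j(t,t';\zeta)$ as a holomorphic function.

Take a large constant $T$ and put $I_j=(k(-T),k(T)]$. Cut each gap between consecutive $I_j$ at its midpoint. This partitions $[1,n]$ into
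\[ O_1^-,\ I_1,\ O_1^+,\ O_2^-,\ I_2,\ \dots,\ I_m,\ O_m^+ . \]
On $O_j^\pm$ we have $|\re\vartheta_k(z_0)|\asymp|k/n-y_j|\ge T/(C\sqrt n)$. So Lemma \ref{lem:cone} applies with $\varrho=R/\sqrt n$ and $q=6$. Here $\sum g_k\ge n/C$, and the exceptional events have probability at most
\[ C\sigma^6\sum g_k^{-2}+o(1)\le C/T+o(1). \]
With the sign convention at $y_j$, the second coordinate dominates on $O_j^-$ and the first one on $O_j^+$.

Insert \eqref{eq:rankone} for all $O_j^\pm$ into $D_{[1,n]}$. The terms containing some $\ee$ are exponentially small. The remaining term is a product of scalars. Those coming from the midpoints have the form $1+r'r$, and those from the two ends have the form $1-r'$ and $m_n^++m_n^-r$. All of these are bounded away from zero. Hence, with probability at least $1-C/T-o(1)$, the points of $\Pi_n$ in $|w|<R$ are the zeros of
\begin{equation}\label{eq:factor}
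\prod_{j=1}^mf_j+O_\prob(e^{-n/C}),\qquad f_j=(1,\ r_j^+)\,\hat B_{I_j}\binom{r_j^-}{1}.
\end{equation}
Up to deterministic unimodular constants, $r_j^-=r_{O_j^-}$ and $r_j^+=r'_{O_j^+}$. We set them equal to $0$ on their exceptional events. Then all the $r_j^\pm$ and $\hat B_{I_j}$ are independent, and
\begin{equation}\label{eq:rsmall}
\|r_j^\pm\|_\D\le\varepsilon_0,\qquad\E\|r_j^\pm\|_\D\le C\tau_n/\sqrt T .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Expand $\hat B_{I_j}$ to first order in $\sigma$. We use Duhamel's formula twice, together with the orthogonality of martingale increments. For fixed $T$ the remainder is $O(\tau_n^2)$ in $L^2$, and by Cauchy's formula this holds uniformly on compact sets of $w$.

By \eqref{eq:drift}, the unperturbed product from time $t'$ to time $t$ tends to $\exp\bigl(\frac12((t-\zeta)^2-(t'-\zeta)^2)J\bigr)$. So Lemma \ref{lem:sde}(b) gives $\hat B_{I_j}\to e^{-2T\zeta J}$ and
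\[ \tau_n^{-1}(\hat B_{I_j})_{12}\longrightarrow e^{T^2+\zeta^2}\int_{-T}^Te^{-(t-\zeta)^2}\,d(W_j)_{12}(t) \]
in law. By \eqref{eq:rsmall}, the other terms of $\tau_n^{-1}f_j$ are $O_\prob(e^{CT})$ as $n\to\infty$. Letting $n\to\infty$ and then $T\to\infty$, we obtain
\begin{equation}\label{eq:gaf}
\tau_n^{-1}e^{-T^2-\zeta^2/2}f_j\longrightarrow e^{\zeta^2/2}\int_\R e^{-(t-\zeta)^2}\,d(W_j)_{12}(t).
\end{equation}

Because of the factor $e^{iU}$ in \eqref{eq:E}, $(W_j)_{12}$ is a non-zero multiple of a standard complex Brownian motion, even when $\xi$ is real. Furthermore,
\[ e^{(\zeta_1^2+\bar\zeta_2^2)/2}\int_\R e^{-(t-\zeta_1)^2-(t-\bar\zeta_2)^2}dt=\sqrt{\pi/2}\;e^{\zeta_1\bar\zeta_2}. \]
Thus the limit in \eqref{eq:gaf} is a multiple of a Gaussian entire function; this representation by white noise is well known, see \cite{BFC}. The error in \eqref{eq:factor} remains negligible after division by $\tau_n^m\ge n^{-Km}$. We finish by letting $T=T(n)\to\infty$ slowly and applying Hurwitz's theorem.
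\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Let $h$ be continuous with compact support in $|w|<R$. Write $\langle f,h\rangle$ for the sum of $h$ over the zeros of $f$. For $T_1,T_2\ge2T$ put
\[ I_j'=(k(-T_1),k(T_2)],\qquad F_j=(\hat B_{I_j'})_{12}. \]
Apply Lemma \ref{lem:cone} also to $O_j^\pm\cap I'_j$ and to $O_j^\pm\setminus I_j'$. Outside an event of probability $C/T+o(1)$, the function $F_j$ has the same zeros as
\[ \tilde f_j=(1,\ \tilde r_j^+)\,\hat B_{I_j}(\tilde r_j^-,\ 1)^T, \]
where $\tilde r_j^\pm$ are defined like $r_j^\pm$, but from $O_j^\pm\cap I_j'$. By \eqref{eq:memory}, the expectation of $\|r_j^\pm-\tilde r_j^\pm\|_\D$ outside that event is at most $C\exp(-\min(T_1,T_2)^2/C)$.

For fixed $T$ the functions $f_j$ form a tight sequence. Every limit has the form $(1,r^+)\Psi_j(T,-T;\zeta)(r^-,1)^T$, with $r^\pm$ independent of $\Psi_j$. By Lemma \ref{lem:sde}(c), it is almost surely not the zero function. So Hurwitz's theorem applies along every convergent subsequence. For each $\eta>0$ it gives
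\begin{equation}\label{eq:approx}
\limsup_{T_1,T_2\to\infty}\ \limsup_{n\to\infty}\ \prob\bigl(|\langle F_j,h\rangle-\langle f_j,h\rangle|>\eta\bigr)\le C/T .
\end{equation}
By \eqref{eq:factor} and the same reasoning, this bound also holds for $\Pi_n(h)-\sum_j\langle F_j,h\rangle$. That difference does not involve $T$, so its double limit is zero.

For fixed $T_1,T_2$ the $F_j$ converge in law to the independent functions $\Psi_j(T_2,-T_1;\kappa_jw)_{12}$, which are non-zero by Lemma \ref{lem:sde}(c). The convergence is joint for any two choices of $(T_1,T_2)$. Comparing two choices through \eqref{eq:approx}, we see that $\langle\Psi_j(T_2,-T_1;\kappa_j\,\cdot)_{12},h\rangle$ is Cauchy in probability as $T_1,T_2\to\infty$. Since $h$ and $R$ are arbitrary, $\mathcal Z_{j,\tau}$ exists and $\Pi_n$ converges as stated.

In \eqref{eq:sde}, a real translation of $\zeta$ amounts to a shift of time. A translation by $iy$, $y\in\R$, is undone by the substitution $\Psi\mapsto e^{iytJ}\Psi e^{-iyt'J}$. This preserves the zeros of $\Psi_{12}$ and replaces $dW_j$ by $e^{iytJ}dW_je^{-iytJ}$. Neither operation changes the law of the noise, so $\mathcal Z_{j,\tau}$ is translation invariant.
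\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sampling}]
Put $x_0=0$ and $\xi_k=n(x_k-x_{k-1})-1$. With probability $1-o(1)$ we have $|\xi_k|\le2\log n$ for all $k$. Repeat the construction of Lemma \ref{lem:normal} with $m_k^\pm=m^\pm(x_k)$.

Let $\lambda_\pm=se^{\pm\theta}$, so that $b+\lambda_++\lambda_-=z$. By \eqref{eq:ricc} and Taylor's formula,
\[ z-b(x_k)-\frac{s(x_{k-1})^2}{m^\pm(x_{k-1})}-m^\pm(x_k)=\frac{\xi_k}n\,\partial_x\lambda_\mp(x_{k-1},z)+O(n^{-2}\log^2n). \]
It follows that
\[ B_k=e^{\vartheta_kJ}\bigl(\Id+n^{-1}\xi_kQ(x_{k-1},z)+O(n^{-2}\log^2n)\bigr),\qquad Q_{12}=\frac{\lambda_-}{\lambda_+}\,\frac{\partial_x\lambda_+}{\lambda_+-\lambda_-}. \]
Here $Q$ is smooth, and $\vartheta_k=\theta(x_{k-1},z)+O(1/n)$ depends only on $x_{k-1}$ and $z$. Differentiating $\lambda_+^2-(z-b)\lambda_++s^2=0$ gives
\[ (\lambda_+-\lambda_-)\,\partial_x\lambda_+=-s(b'e^\theta+2s'). \]
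So our hypothesis says that $Q_{12}(y_j,z_0)\ne0$.

Take $T=\log n$. Let $I_j$ consist of the $M=\lfloor2T/\delta\rfloor$ steps following the first sample point to the right of $y_j-T/\sqrt{n\nu_j}$. The total variation distance between the binomial law with parameters $n,p$ and the Poisson law of mean $np$ is at most $p$. Hence, with probability $1-o(1)$, the sample agrees on the intervals $|x-y_j|\le2T/\sqrt{n\nu_j}$ with independent Poisson processes of intensity $n$. We may therefore assume that the $\xi_k+1$, $k\in\bigcup_jI_j$, are independent standard exponentials.

Number the steps of $I_j$ by $l=1,\dots,M$, and put $t_l=-T+l\delta$. By Kolmogorov's inequality, with probability $1-o(1)$ every $x_l$ lies within $n^{-3/4}\log^2n$ of $\bar x_l=y_j+t_l/\sqrt{n\nu_j}$. On this event, uniformly in $l$ and $|w|<R$,
\begin{equation}\label{eq:phase}
\Theta_l:=\sum_{k=1}^l\vartheta_k=i\Phi_l+\tfrac12\bigl((t_l-\zeta)^2-(T+\zeta)^2\bigr)+o(1),
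\end{equation}
where $\Phi_l=\sum_{k=1}^l\im\theta(\bar x_{k-1},z_0)$ is deterministic. Also $\sum_{I_j}|\re\vartheta_k|\le T^2+C$.

Outside the $I_j$ we have $|\re\vartheta_k|\ge T/(C\sqrt n)$. There the recursions in the proof of Lemma \ref{lem:cone} can be estimated directly:
\[ |r_k|\le e^{-2|\re\vartheta_k|}\bigl(|r_{k-1}|+Cn^{-1}\log n\bigr), \]
and $|\ee_k|\le e^{-2|\re\vartheta_k|}(1+Cn^{-1}\log n)|\ee_{k-1}|$. Hence \eqref{eq:factor} holds, with $r_j^\pm=O(n^{-1/2})$ and error $O(e^{-\sqrt n})$.

Expand $B_{I_j}$ in powers of the perturbations, whose norms sum to $O(n^{-1/2}\log^2n)$. Up to a unimodular constant,
\[ f_j=\frac{e^{\Theta_M}}n\sum_{l=1}^M\xi_l\,Q_{12}(x_{l-1},z)\,e^{-2\Theta_{l-1}}+O\bigl(e^{CT}+e^{T^2}n^{-1}\log^4n\bigr). \]
The error term is $o(e^{T^2}n^{-3/4})$. The sum is a martingale with predictable weights. Stop it at the first $l$ for which $|x_l-\bar x_l|>n^{-3/4}\log^2n$. By orthogonality of the increments, we may then replace the weights by their deterministic approximations from \eqref{eq:phase}. Up to a unimodular constant, this gives
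\[ n\sqrt\delta\,e^{-T^2-\zeta^2}f_j=Q_{12}(y_j,z_0)\sqrt\delta\sum_{l=1}^M\xi_l\,e^{-2i\Phi_{l-1}}e^{-(t_l-\zeta)^2}+o_\prob(1), \]
locally uniformly in $w$. Since $e^{4i\phi_j}\ne1$, Lindeberg's theorem shows that the normalised sum tends in law to $\int e^{-(t-\zeta)^2}dZ_j(t)$, where the $Z_j$ are independent standard complex Brownian motions. Tightness follows from the bounded variance. We conclude as after \eqref{eq:gaf}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}(iii)}\label{sec:poisson}

Now $\xi$ is standard complex Gaussian and $N:=n\sigma^4\to\infty$. Following \cite{Mo,Mi}, we cut the matrix into independent blocks, each of which rarely contributes a point. As in \cite{AM}, we work with low moments of Green's functions. There are two difficulties. The spectral theorem is not available. Also, $N$ may grow arbitrarily slowly, so the estimates cannot lose any power of $\sigma$.

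Replace $\alpha_k$ and $\gamma_k$ by $0$ whenever their modulus exceeds $\sigma^{-1/2}$. This changes $R_n$ with probability $o(1)$. The new variables are still rotation invariant, and Section \ref{sec:prel} still applies. Every $A_k$ is now invertible, with
\begin{equation}\label{eq:det}
\det A_k=(1+\sigma\gamma_{k-1}/c_{k-1})(1+\sigma\alpha_{k-1}/d_{k-1}).
\end{equation}
Put
\[ \ell=\lceil\sigma^{-2}\rceil,\qquad H_k=2+\sigma^{-2}|\re\vartheta_k(z_0)|,\qquad\D_*=\{|z-z_0|<\sigma^2\}. \]
In the next four lemmas, $z\in\D_*$ and $H=\max_{k\in I}H_k$. Since $H\ge2$, constant factors can be absorbed into $H^C$.

\begin{lemma}\label{lem:small}
Let $1\le p<2$ and $|I|\ge\ell$. Split $I$ into at most five consecutive intervals $I_l$. Then for all unit vectors $u,v$,
\[ \E\Bigl(\frac{\prod_l\|A_{I_l}\|}{|v^TA_Iu|}\Bigr)^p\le H^C . \]
Moreover, for every interval $I'\subset I$,
\begin{equation}\label{eq:theta}
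\E\bigl(\|A_{I'}\|/\|A_{I'}u\|\bigr)^p\le H^C .
\end{equation}
\end{lemma}

\begin{proof}
Call a subinterval of $I$ with $\lceil\ell/H\rceil+1$ points a \emph{cell}. If $I'\subset I$ is no longer than a cell, then $\|A_{I'}\|$ has bounded moments by Lemma \ref{lem:sde}(a). By \eqref{eq:det}, so does $\|A_{I'}^{-1}\|=\|A_{I'}\|/|\det A_{I'}|$.

Let $I'=(l,l']$ be a cell and $f=v^TA_{I'}u$. We claim that
\begin{equation}\label{eq:cell}
\E|f|^{-p}\le C_pH^2\qquad(1\le p<2).
\end{equation}
Regard $f$ as a polynomial in the $\beta_k$. Write $\partial_k=\partial/\partial\beta_k$ and $|\nabla f|^2=\sum_k|\partial_kf|^2$. For $l<k<l'$ put $u_k=A_{(l,k]}u$ and $v_k^T=v^TA_{(k,l']}$.

The matrix $u_kv_k^T$ has trace $f$. From the form of $A_k$ and $A_{k+1}$, its off-diagonal entries are $-\sigma^{-1}\partial_kf$ and a bounded multiple of $\sigma^{-1}\partial_{k+1}f$. It has rank one, so the product of its diagonal entries equals the product of the off-diagonal ones. Therefore
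\[ \|u_k\|\|v_k\|\le C\bigl(|f|+\sigma^{-1}|\partial_kf|+\sigma^{-1}|\partial_{k+1}f|\bigr). \]
Let $Y$ be the average of $\|u_k\|^2\|v_k\|^2$ over $k$. Then $Y\le C(|f|^2+H|\nabla f|^2)$. By Jensen's inequality, $Y^{-1}$ has bounded moments.

For $t>0$ put $F=(|f|^2+t^2)^{1/2}$. Since $f$ is holomorphic in $\beta$,
\[ \sum_k\bar\partial_k\partial_kF^{2-p}\ge\tfrac14(2-p)^2F^{-p}|\nabla f|^2 . \]
Gaussian integration by parts, $\E[\bar\partial_kG]=\E[\beta_kG]$, now gives
\[ \E\bigl[F^{-p}|\nabla f|^2\bigr]\le C_p\,\E\bigl[F^{1-p}|f^*|\bigr],\qquad f^*=\sum_k\beta_k\partial_kf . \]
The function $f^*$ is the derivative of $y\mapsto f(y\beta)$ at $y=1$. The proof of Lemma \ref{lem:sde}(a) applies with $y\beta$ in place of $\beta$, uniformly for complex $|y|\le2$. So $f^*$ has bounded moments, by Cauchy's formula.

Put $Q=\E[YF^{-p}]<\infty$. The Cauchy--Schwarz inequality yields
\[ Q\le C\,\E F^{2-p}+CH\,Q^{1/2}\bigl(\E[|f^*|^2F^{2-p}Y^{-1}]\bigr)^{1/2}\le C+CHQ^{1/2}. \]
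Hence $Q\le CH^2$. Let $t\to0$ and remove $Y$ by H\"older's inequality, at the cost of an arbitrarily small decrease of $p$. This proves \eqref{eq:cell}.

The bound \eqref{eq:theta} is clear if $I'$ is no longer than a cell. Otherwise write $A_{I'}=MA_{I''}$, where $I''$ is the first cell of $I'$. Choose a unit vector $v$, depending on $M$, such that $\|Mx\|\ge\|M\||v^Tx|$ for all $x$. The ratio in \eqref{eq:theta} is then at most $\|A_{I''}\|/|v^TA_{I''}u|$. Condition on $M$, and use \eqref{eq:cell} and H\"older's inequality.

For the first assertion, let $I^*$ be the last cell of $I$. The quantity to be estimated is at most
\[ \prod_l\frac{\|A_{I_l\setminus I^*}\|}{\|A_{I_l\setminus I^*}u^{(l)}\|}\cdot\frac{\prod_l\|A_{I_l\cap I^*}\|}{|v^TA_{I^*}u^*|}. \]
Here $u^{(l)}$ and $u^*$ are the normalised images of $u$ under the preceding matrices. Take conditional expectations successively, starting with $I^*$.
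\end{proof}

The next lemma replaces the Wegner and Minami estimates. It rests on a disconjugacy argument in the spirit of Nehari \cite{Ne}.

\begin{lemma}\label{lem:minami}
Let $1<p<2$, $|I|\ge\ell$ and $2\varrho\le\sigma^2$. Let $\mathcal N_I$ be the number of eigenvalues of $R_I$ in $|z-z_0|<\varrho$. Then
\[ \E\mathcal N_I\le H^C(\varrho|I|)^p,\qquad\E[\mathcal N_I;\,\mathcal N_I\ge2]\le H^C(\varrho|I|)^{2p-1}. \]
\end{lemma}

\begin{proof}
Write $D=D_I$. Each $A_k$ is affine in $z$, with $\|\partial_zA_k\|\le\|A_k\|$. The product rule and Lemma \ref{lem:small} give
\[ \|D'/D\|_{L^p}\le H^C|I|,\qquad\|D''/D\|_{L^p}\le H^C|I|^2 \]
at each point of $\D_*$. Let $\mathcal A$ be the annulus $\varrho<|z-z_0|<2\varrho$. By the argument principle, $\mathcal N_I\le(2\pi\varrho)^{-1}\int_{\mathcal A}|D'/D|$. Thus $\|\mathcal N_I\|_{L^p}\le H^C\varrho|I|$. As $\mathcal N_I\le\mathcal N_I^p$, the first bound follows.

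We claim that $\mathcal N_I\ge2$ implies $\int_{\mathcal A}|D''/D|\ge1/16$. By scaling we may take $\varrho=1$. If the integral is smaller, there is a circle about $z_0$ of radius in $(1,2)$ on which $\oint|D''/D|\,|dz|\le1/16$. Let $M$ be the maximum of $|D|$ on this circle and $z_1$ a point of it. Then $|D'-D'(z_1)|\le M/16$ on the circle, and hence inside it.

If $D$ has a zero inside, then $M\le4(|D'(z_1)|+M/16)$. Consequently $|D'-D'(z_1)|\le|D'(z_1)|/3$ in the disc. So $D$ is univalent there and $\mathcal N_I\le1$, which proves the claim.

Markov's inequality now gives $\prob(\mathcal N_I\ge2)\le H^C(\varrho|I|)^{2p}$. The second bound follows by H\"older's inequality.
\end{proof}

\begin{lemma}\label{lem:contract}
If $L\geq 1$ and $L\ell\le|I|\le\sqrt n$, then $\E\bigl[|\det A_I|/\|A_I\|^2\bigr]\le Ce^{-L/H^C}$.
\end{lemma}

\begin{proof}
Let $I'\subset I$ have $L_0\ell$ points, and let $\beta_*$ be the mean of the $\beta_k$ over $I'$. It is Gaussian with variance $1/|I'|$. It is independent of the vector $(\beta_k-\beta_*,\alpha_{k-1},\gamma_{k-1})_{k\in I'}$, whose law is invariant under multiplication by unimodular numbers. Since $\log\|A_{I'}\|$ is plurisubharmonic in this vector,
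\[ \E\log\|A_{I'}(z)\|\ge\E\log\|A_{I'}^0(z-\sigma\beta_*)\| . \]
The last logarithm is non-negative, because $\det A_k^0=1$.

As $|I'|\le\sqrt n$, we have $\sum_{I'}|\re\vartheta_k|\le|\sum_{I'}\re\vartheta_k|+C$ on $\mathcal U$. Together with $\E B_k=e^{\vartheta_kJ}(\Id+O(\sigma^2/n))$, this gives
\[ \log\|A_{I'}^0\|\ge\Bigl|\sum_{I'}\re\vartheta_k\Bigr|-C\qquad\text{on }\mathcal U. \]
On the event $|\beta_*|\le|I'|^{-1/2}$,
\[ \sum_{I'}\vartheta_k(z-\sigma\beta_*)=\sum_{I'}\vartheta_k(z)-\sigma\beta_*\sum_{I'}\vartheta_k'(z)+O(1), \]
and $|\sum_{I'}\vartheta_k'(z)|\ge|I'|/C$. By the symmetry of $\beta_*$, we conclude that
\[ \E\log\|A_{I'}\|\ge\sqrt{L_0}/C-C. \]

For a unit vector $u$ put $Y=\log\|A_{I'}u\|-\frac12\log|\det A_{I'}|$. By \eqref{eq:det} and the mean value property, $\E\log|\det A_{I'}|=0$. So \eqref{eq:theta} gives $\E Y\ge\sqrt{L_0}/C-C\log H$. This is at least $1$ if $L_0=\lceil C_0H\rceil$ with $C_0$ large. If $L<L_0$ the lemma is trivial, since $|\det A|\le\|A\|^2$.

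We also have $e^{-Y}\le\|A_{I'}\|/\|A_{I'}u\|$, so $\E e^{-Y}\le H^C$. Splitting $I'$ into cells shows that $\E Y^4\le H^C$. Hence, for $0<t\le1/2$,
\[ \E e^{-tY}\le1-t+t^2\,\E\bigl[Y^2(1+e^{-Y/2})\bigr]\le1-t+t^2H^C . \]
For a suitable $t=H^{-C'}$, this is at most $1-t/2$.

Divide $I$ into at least $\lfloor L/L_0\rfloor$ such intervals and a remainder. For the remainder, \eqref{eq:theta} gives $\E e^{-tY}\le H^{Ct}\le C$. Successive conditioning yields
\[ \E\bigl(|\det A_I|/\|A_I\|^2\bigr)^{t/2}\le C(1-t/2)^{\lfloor L/L_0\rfloor}. \]
Since the ratio is at most $1$, the lemma follows.
\end{proof}

Write $I=I^-\cup\{k\}\cup I^+$, where $I^-$ lies to the left of $k$ and $I^+$ to the right. For non-zero vectors $u,v$ put
\[ G(u,v)=\frac{v^TA_{I^+}(\partial_zA_k)A_{I^-}u}{v^TA_{I^+}A_kA_{I^-}u}. \]
Then $G(e_1,e_1)$ is the Green's function $G_I(k;z):=((z-R_I)^{-1})_{kk}$. For a larger interval $\tilde I\supset I$ we have $G_{\tilde I}(k;z)=G(u,v)$, with $u,v$ independent of $(A_l)_{l\in I}$.

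\begin{lemma}\label{lem:local}
Let $\ell\le|I|\le\sqrt n$ and $L\geq1$. Then $\|G(u,v)\|_{L^{7/4}}\le H^C$. If $|I^-|\ge L\ell$, then
\[ \|G(u,v)-G(\tilde u,v)\|_{L^{3/2}}\le H^Ce^{-L/H^C}. \]
If moreover $|I^+|\ge\ell$, the same bound holds for $\E\bigl|\log|G(u,v)/G(\tilde u,v)|\bigr|$. The symmetric statements hold for a change of $v$.
\end{lemma}

\begin{proof}
We may take unit vectors. Put $Z=\|A_{I^+}\|\|A_k\|\|A_{I^-}\|/|v^TA_Iu|$ and $G=G(u,v)$, and define $\tilde Z,\tilde G$ using $\tilde u$. Then $|G|\le Z$, so the first bound follows from Lemma \ref{lem:small}.

For a $2\times2$ matrix $M$ we have the identity
\[ \frac{x^TMu}{y^TMu}-\frac{x^TM\tilde u}{y^TM\tilde u}=\frac{\det(x,y)\,\det M\,\det(u,\tilde u)}{(y^TMu)(y^TM\tilde u)} . \]
With $M=A_{I^-}$, it gives $|G-\tilde G|\le Z\tilde Z\,|\det M|/\|M\|^2$. By H\"older's inequality and Lemmas \ref{lem:small} and \ref{lem:contract},
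\[ \E|G-\tilde G|^{1/3}\le H^Ce^{-L/H^C}. \]
Interpolating with the $L^{7/4}$ bound gives the second claim.

If both $I^\pm$ have at least $\ell$ points, then
\[ |G|^{-1}\le C\|A_k\|\,\frac{\|A_{I^+}\|}{|v^TA_{I^+}e_1|}\,\frac{\|A_{I^-}\|}{|e_1^TA_{I^-}u|}, \]
and the expectation of this is at most $H^C$. The last claim follows from the Cauchy--Schwarz inequality and
\[ \bigl|\log|G/\tilde G|\bigr|\le C|G-\tilde G|^{1/6}\bigl(|G|^{-1}+|\tilde G|^{-1}\bigr)^{1/6}.\qedhere \]
\end{proof}

We now define the blocks. Fix a small $\varepsilon\in(0,1/K)$. The \emph{cuts} near $y_j$ are the points
\[ \lfloor ny_j\rfloor+l\lfloor N^{1/10}\rfloor\ell,\qquad l\in\mathbb Z,\quad|l|\le N^{9/10+\varepsilon}. \]
They lie within $O(n\sigma^2N^\varepsilon)=o(n)$ of $ny_j$. The \emph{blocks} near $y_j$ are the intervals strictly between consecutive cuts. Each block has fewer than $\sqrt n$ points. On it $H_k\le CN^\varepsilon$, and $\sigma^{-2}\re\vartheta_k(z_0)$ varies by $o(1)$. Let $\Pi_I$ be the process $\Pi_n$ formed with $R_I$ in place of $R_n$.

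\begin{lemma}\label{lem:intensity}
The sum of $\E\Pi_I$ over the blocks $I$ near $y_j$ has a density which converges to $|\kappa_j|^2/\pi$, uniformly on compact sets.
\end{lemma}

\begin{proof}
For $k$ in a block $I$ and $|\zeta|<1$, put $\Gamma_k(\zeta)=\E G_I(k;z_0+\sigma^2\zeta)$. Since $\bar\partial(1/z)=\pi\delta_0$, the density in question is
\begin{equation}\label{eq:density}
\frac1{\pi n\sigma^2}\sum_k(\bar\partial\Gamma_k)\bigl(w/\sqrt N\bigr).
\end{equation}
Write $H=H_k+1$, $\theta'=\partial_z\theta(y_j,z_0)$ and $I(L)=I\cap[k-L\ell,k+L\ell]$.

\emph{Step 1: $\Gamma_k$ and its first two derivatives are bounded by $H^C$.} Suppose that a function $F$ depends on $z$ and $\beta$ only through the numbers $z-\sigma\beta_l$, $l\in I(L)$. Shifting the Gaussian variables gives
\[ \E F(z+\sigma^2\zeta)=\E\Bigl[F(z)\exp\Bigl(-2\sigma\re\Bigl(\bar\zeta\sum_{l\in I(L)}\beta_l\Bigr)-\sigma^2|I(L)||\zeta|^2\Bigr)\Bigr]. \]
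So the first two $\zeta$-derivatives at $0$ are bounded by $CL\|F(z)\|_{L^{3/2}}$. Apply this to each term of
\[ G_I=G_{I(1)}+\sum_{L\ge1}\bigl(G_{I(L+1)}-G_{I(L)}\bigr), \]
and sum using Lemma \ref{lem:local}.

\emph{Step 2: $|\bar\partial\Gamma_k|\le CH^{-2}$ for $|\zeta|\le1/2$.} By Step 1 we may assume that $H$ is large. Take $L=\lceil H^{C_1}\rceil$ with $C_1$ large. By Lemma \ref{lem:local}, replacing $I$ by $I(L)$ changes $\Gamma_k$ by $O(H^{-A})$, for every $A$.

Apply Lemma \ref{lem:cone} to $I(L)$, with $\varrho=\sigma^2$, $g_l\asymp H\sigma^2$ and $q$ large. It shows that $R_{I(L)}$ has an eigenvalue in $\D_*$ with probability $O(H^{-A})$, for every $A$. The expectation of $G_{I(L)}$ over the complementary event is holomorphic. By H\"older's inequality, $\Gamma_k$ is therefore within $O(H^{-A})$ of a holomorphic function, for every $A$.

By Green's formula, the mean of $\bar\partial\Gamma_k$ over a disc of radius $t<1/2$ is $O(H^{-A}/t)$. By Step 1, this mean differs from the value at the centre by at most $tH^C$. Choose $t=H^{-C-2}$, and then $A$ large.

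\emph{Step 3: the limit of $\Gamma_k$.} Let $k=k_n$ be at distance at least $N^{1/100}\ell$ from the cuts, and suppose that $\sigma^{-2}\re\vartheta_k(z_0)\to\eta$. Every $\eta\in\R$ arises in this way. We claim that there is a function $\Gamma$ on $\R$ with
\begin{equation}\label{eq:Gamma}
\Gamma_k(\zeta)\to\Gamma\bigl(\eta+\re(\theta'\zeta)\bigr),\qquad\Gamma(\pm\infty)=\pm\theta' .
\end{equation}

Fix $L$ and $\zeta$. Put $z=z_0+\sigma^2\zeta$ and $\eta'=\eta+\re(\theta'\zeta)$. Consider $G(u,v)$ for the interval $I(L)=(l,l']$, with $u=S_le_1$ and $v^T=e_1^TS_{l'}^{-1}$. We apply Lemma \ref{lem:sde} with $\delta=\sigma^2$, $k_0=k-1$ and $z_*=z$. The phases at both ends cancel in the ratio $G(u,v)$, and
\[ e^{-i\Phi_kJ}\chi_kS_k^{-1}(\partial_zA_k)S_{k-1}\longrightarrow P:=\theta'\begin{pmatrix}1&e^{-2i\phi_j}\\-e^{2i\phi_j}&-1\end{pmatrix}. \]
Hence $G(u,v)$ converges in law to $(\Psi^+P\Psi^-)_{11}/(\Psi^+\Psi^-)_{11}$. Here $\Psi^\pm$ are independent fundamental solutions, over a time $L$, of
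\[ d\Psi=(\eta'J\,dt+\nu_j^{1/4}dW_j)\Psi. \]
By the $L^{7/4}$ bound, the expectations converge too. Their limit depends only on $L$ and $\eta'$. By Lemma \ref{lem:local}, $|\Gamma_k(\zeta)-\E G(u,v)|\le H^Ce^{-L/H^C}$. Letting $L\to\infty$ proves the first part of \eqref{eq:Gamma}.

Now let $\zeta=0$, let $\eta$ be large and positive, and take $L$ as in Step 2. Apply Lemma \ref{lem:cone} to the two parts of $I(L)\setminus\{k\}$. Outside an event of probability $O(H^{-A})$,
\[ G(u,v)=\frac{(1,r')P(1,r)^T}{1+r'r}+o_\prob(1), \]
where $r,r'$ are bounded by $\varepsilon_0$ and are $O(H^{-1/2})$ in mean. Thus $\Gamma(\eta)=P_{11}+O(H^{-1/2})$. For large negative $\eta$ we use $e_2$ in place of $e_1$ in the definition of $u$ and $v$, and obtain $P_{22}$. This proves \eqref{eq:Gamma}.

\emph{Step 4: summation.} By Step 1 and the Arzel\`a--Ascoli theorem, the convergence in \eqref{eq:Gamma} holds in $C^1$. So $\Gamma$ is $C^1$, and
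\[ (\bar\partial\Gamma_k)(w/\sqrt N)\to\tfrac12\overline{\theta'}\,\Gamma'(\eta) \]
uniformly for bounded $w$.

Regard \eqref{eq:density} as a Riemann sum in $\eta=\nu_j(k-ny_j)/(n\sigma^2)$. On a bounded range of $\eta$, the points $k$ within $N^{1/100}\ell$ of a cut form a vanishing fraction. Step 2 provides the majorant $C(1+|\eta|)^{-2}$. Hence \eqref{eq:density} converges to
\[ \frac{\overline{\theta'}}{2\pi\nu_j}\int_\R\Gamma'(\eta)\,d\eta=\frac{|\theta'|^2}{\pi\nu_j}=\frac{|\kappa_j|^2}\pi .\qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
Let $h\ge0$ be smooth with compact support in $|w|<R$. We use Lemma \ref{lem:minami} with $\varrho=R/\sqrt n$ and $p=19/10$. Note that $\varrho\ell=O(N^{-1/2})$. The exponents in the factors $H^C$ do not depend on $\varepsilon$, and we take $\varepsilon$ small compared with their inverses.

Delete the rows and columns indexed by the cuts, one at a time. When $k$ is deleted from an interval $\tilde I$, the sum of $h$ over the rescaled eigenvalues changes by
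\[ \frac1{2\pi}\int_\C\Delta h(w)\,\log\bigl|G_{\tilde I}(k;z_0+w/\sqrt n)\bigr|\,d^2w . \]
Replace $\tilde I$ by $I=[k-L\ell,k+L\ell]$, where $L=\lfloor N^{1/100}\rfloor$. By Lemma \ref{lem:local}, the mean error is smaller than any power of $1/N$. After this replacement the expression equals $\Pi_{I^-}(h)+\Pi_{I^+}(h)-\Pi_I(h)$. By Lemma \ref{lem:minami}, its mean modulus is $O(N^{C\varepsilon-0.49p})$. There are $O(N^{0.9+\varepsilon})$ cuts and $0.49p>0.93$. So the total change tends to $0$ in $L^1$.

What remains is the direct sum of the blocks and of $m+1$ outer intervals. On the outer intervals,
\[ |\re\vartheta_k(z_0)|\asymp\min_j|k/n-y_j|\ge N^\varepsilon\sigma^2/C. \]
By Lemma \ref{lem:cone}, they contribute a point in $|w|<R$ with probability at most $C_qN^{1+\varepsilon(2-q/2)}+o(1)$. This tends to $0$ if $q$ is large.

The processes $\Pi_I$ of the blocks are independent. By Lemma \ref{lem:minami}, $\max_I\E\mathcal N_I\to0$ and
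\[ \sum_I\E[\mathcal N_I;\,\mathcal N_I\ge2]\le CN^{0.9+C\varepsilon-0.4(2p-1)}\to0 . \]
When $\mathcal N_I\le1$, we have $1-e^{-\Pi_I(h)}=\Pi_I(1-e^{-h})$. Hence Lemma \ref{lem:intensity} gives
\begin{align*}
-\log\E e^{-\sum_I\Pi_I(h)}&=(1+o(1))\sum_I\E\,\Pi_I(1-e^{-h})+o(1)\\
&\longrightarrow\rho(z_0)\int_\C(1-e^{-h(w)})\,d^2w .
\end{align*}
So the Laplace functionals converge to that of the Poisson process of intensity $\rho(z_0)$.
\end{proof}

\section{Conjecture for the banded case}\label{sec:band}

For a banded symbol $a(x,w)=\sum_{l=-q}^pa_l(x)w^l$, the segment $\Lambda_x$ is replaced by the Schmidt--Spitzer set of $a(x,\cdot)$, see \cite{SS}. For a generic symbol, exactly two dominant solutions of the determinantal recurrence have equal growth at a typical point of this set. This suggests that the problem again reduces to $2\times2$ matrices. We have not carried out this reduction.

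\begin{conjecture}
Let $a$ be a generic smooth banded symbol with $p,q\geq1$. Let $X_n$ have the same band, with entries as in (A2), and assume (A3). Then near almost every point of the union of the frozen Schmidt--Spitzer sets, the rescaled eigenvalues of $T_n(a)+\sigma_nX_n$ converge to a superposition of independent dilated Gaussian zero processes if $n^{1/4}\sigma_n\to0$, and to a Poisson process if $n^{1/4}\sigma_n\to\infty$.
\end{conjecture}

The second assertion includes the tridiagonal case with non-Gaussian entries, which Theorem \ref{thm:main}(iii) does not cover. The Gaussian law was used in Lemmas \ref{lem:small} and \ref{lem:contract} and in Step 1 of Lemma \ref{lem:intensity}.

\begin{thebibliography}{99}

\bibitem{AM} M.~Aizenman and S.~Molchanov, \emph{Localization at large disorder and at extreme energies: an elementary derivation}, Comm. Math. Phys. \textbf{157} (1993), 245--278.

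\bibitem{BFC} R.~Bardenet, J.~Flamant and P.~Chainais, \emph{On the zeros of the spectrogram of white noise}, arXiv:1708.00082.

\bibitem{BS} P.~Blaschke and F.~\v{S}tampach, \emph{The asymptotic zero distribution of Lommel polynomials as polynomials of the order with a variable complex argument}, arXiv:1910.02271.

\bibitem{GS} D.~Giandinoto and B.~Shapiro, \emph{Structured random perturbations of tridiagonal twisted Toeplitz matrices}, arXiv:2604.20617.

\bibitem{Ha} Y.~Han, \emph{Poisson and Ginibre statistics for non-Hermitian Gaussian block band matrices}, arXiv:2612.04018.

\bibitem{HKPV} J.~B.~Hough, M.~Krishnapur, Y.~Peres and B.~Vir\'ag, \emph{Zeros of Gaussian analytic functions and determinantal point processes}, University Lecture Series 51, Amer. Math. Soc., 2009.

\bibitem{KMS} M.~Kac, W.~L.~Murdock and G.~Szeg\H{o}, \emph{On the eigen-values of certain Hermitian forms}, J. Rational Mech. Anal. \textbf{2} (1953), 767--800.

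\bibitem{KVV} E.~Kritchevski, B.~Valk\'o and B.~Vir\'ag, \emph{The scaling limit of the critical one-dimensional random Schr\"odinger operator}, Comm. Math. Phys. \textbf{314} (2012), 775--806.

\bibitem{KP} T.~G.~Kurtz and P.~Protter, \emph{Weak limit theorems for stochastic integrals and stochastic differential equations}, Ann. Probab. \textbf{19} (1991), 1035--1070.

\bibitem{Mi} N.~Minami, \emph{Local fluctuation of the spectrum of a multidimensional Anderson tight binding model}, Comm. Math. Phys. \textbf{177} (1996), 709--725.

\bibitem{Mo} S.~A.~Molchanov, \emph{The local structure of the spectrum of the one-dimensional Schr\"odinger operator}, Comm. Math. Phys. \textbf{78} (1981), 429--446.

\bibitem{Ne} Z.~Nehari, \emph{The Schwarzian derivative and schlicht functions}, Bull. Amer. Math. Soc. \textbf{55} (1949), 545--551.

\bibitem{No} L.~No\"el, \emph{Probabilistic Weyl law for twisted Toeplitz matrices with rough symbols}, arXiv:2604.07370.

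\bibitem{NV} S.~Nonnenmacher and M.~Vogel, \emph{Local eigenvalue statistics of one-dimensional random nonselfadjoint pseudodifferential operators}, J. Eur. Math. Soc. \textbf{23} (2021); arXiv:1711.05850.

\bibitem{SS} P.~Schmidt and F.~Spitzer, \emph{The Toeplitz matrices of an arbitrary Laurent polynomial}, Math. Scand. \textbf{8} (1960), 15--38.

\bibitem{Sh} B.~Shapiro, \emph{The enigma of locally Toeplitz matrices. I. Discrete Schr\"odinger operators with complex potential}, arXiv:2611.09301.

\end{thebibliography}

\end{document}
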